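# Retrieval from Higher-Order Outer-Product Weights: Bounds for Noisy Adaptive Readings and for Polynomial Estimators

Claude

*Autonomous unpublished manuscript*

Known capacity estimates for the outer-product algorithm of degree $d$ refer to a fixed update rule. When $d=1$, a better rule using the same weights can remove the interference between memories. We show that for every fixed $d\ge2$, with random memories and probes, two broad classes of methods cannot do so. First, fix $0<\delta\le1$ and let each weight carry a Gaussian error of variance $n^{d-\delta/8}$, a vanishing fraction of the interference. Consider all procedures that adaptively read $n^{d+1-\delta}$ linear combinations of the weights and compute without limit. Their capacity for exact retrieval is $n^d/(2(d+1)!\log n)$ if all memories are to be retrieved, and $n^d/(2\,d!\log n)$ if most are. Second, let the weights be exact and the number of memories be of order at least $n^d/\log n$. Then polynomial estimators of degree $o(n/\log n)$, or $o(\sqrt n/\log n)$ when $d=2$, do no better in mean square than they could against independent Gaussian noise of asymptotically the same variance on the highest-order weights.

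## 1. INTRODUCTION

### 1.1. *Overview*

The outer-product algorithm of degree $d$ stores $m$ binary vectors of length $n$ by adding their $(d+1)$-fold outer products. When one of them is recalled, the others act as interference. Venkatesh and Baldi (1991) showed that threshold dynamics overcome this interference for $m$ up to the order of $n^d/\log n$. They left open the upper capacities, the effect of allowing many steps, and the gain from tolerating errors.

These questions can be put to the weights themselves. The interference is generated by the same weights that the network consults at every step, so a suitably designed dynamics might estimate it and subtract it. For $d=1$ this works. Our principal result is that higher degrees behave differently:

> *Let $d\ge2$, and let the weights be stored with a small Gaussian error. No procedure that reads at most $n^{d+1-\delta}$ linear combinations of the weights has a larger asymptotic capacity than two rounds of thresholding.*

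The required size of the error is given in Theorem 3.1. There are only $\Theta(n^{d+1})$ weights, so the exponent cannot be raised past $d+1$ without making the restriction vacuous. We also prove a companion result in mean square for polynomial estimators, which see all the weights exactly.

*Notation.* We write $\mathbb B=\{-1,1\}$, $[n]=\{1,\dots,n\}$, and $p=d+1$. Logarithms are natural, and $\Phi$ is the normal distribution function. The Euclidean norm of a vector or tensor is $|\cdot|$, and the $L^q$ norm of a random variable is $\|\cdot\|_q$. A quantity is *negligible* if it is $O(n^{-A})$ for every fixed $A$. The degree is fixed, and positive constants $c,C$ may depend on it and on other fixed parameters.

*Organization.* Definitions occupy the rest of this section, and Section 2 reviews earlier work. Section 3 states the main theorem and outlines its proof. Section 4 shows that it fails for $d=1$, and Section 5 proves it for $d\ge2$. Section 6 gives the matching procedure. Section 7 treats polynomial estimators. Technical estimates, including the main lemma on adaptive readings, are in the Appendix.

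### 1.2. *Weights and Retrieval Procedures*

Let $\mathcal S$ be the family of nonempty subsets of $[n]$ with at most $p$ elements. Put $v_S=\prod_{i\in S}v_i$ and $\phi(v)=(v_S)_{S\in\mathcal S}$. The *memories* $u^1,\dots,u^m$ are independent and uniform in $\mathbb B^n$, and the *weight vector* is

$$W=\sum_{\nu=1}^m\phi(u^\nu).$$

Each weight of the outer-product algorithm, with or without diagonal terms, is a coordinate of $W$ or the constant $m$. We shall use

$$N=\#\{S\in\mathcal S:1\in S\}\sim\frac{n^d}{d!},\qquad \omega_S=n^{(p-|S|)/2}\ge1 .$$

The sets of size $p$ dominate the following sum, so that for every $i$

$$\sum_{S\ni i}\omega_S\sim N. \tag{1}$$

Fix $0<\rho<\frac12$. The *probe* $x^\alpha$ is uniform in the Hamming ball of radius $\rho n$ about $u^\alpha$. The error patterns of the probes are independent of each other and of the memories.

**DEFINITION 1.1.** Let $G$ be a standard Gaussian vector in $\mathbb R^{\mathcal S}$, independent of the memories and probes. A *retrieval procedure with $k$ readings and noise $\sigma$* receives a probe and chooses vectors $a_1,\dots,a_k\in\mathbb R^{\mathcal S}$ in turn. After choosing $a_t$ it is told $\langle a_t,W+\sigma G\rangle$. It then outputs a point of $\mathbb B^n$. Its choices and output are arbitrary measurable functions of the probe, the earlier readings, and an independent random seed.

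The weighted sum entering one neuron, at any binary or real state, costs one reading. Hence $n^{d+1-\delta}$ readings cover $n^{d-\delta}$ synchronous steps of any dynamics driven by these sums. The margins, transfer functions, update order, and dependence on the past are unrestricted. Some noise is needed for the definition to be restrictive, since one exact reading with rapidly growing coefficients would reveal the whole integer vector $W$.

### 1.3. *Retrieval Capacity*

The procedure is run separately on each probe, with the same $G$ and seed. It *retrieves* $u^\alpha$ if its output on $x^\alpha$ equals $u^\alpha$.

**DEFINITION 1.2.** Given sequences $k$ and $\sigma$, we call $C_n$ the *retrieval capacity* if, for every $\varepsilon>0$:

(a) when $m\le(1-\varepsilon)C_n$, some procedure retrieves all the memories with probability tending to one;

(b) when $m\ge(1+\varepsilon)C_n$, this probability tends to zero for every procedure.

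The *weak retrieval capacity* $C_n^w$ is defined in the same way, using the probability of retrieving $u^1$. That probability is also the expected fraction of memories retrieved.

## 2. RETRIEVAL FROM OUTER PRODUCTS

### 2.1. *The Linear Case*

For $d=1$, McEliece *et al.* (1987) obtained the capacities $n/(4\log n)$ and $n/(2\log n)$ of the usual dynamics; see also Bovier (1999). These figures do not limit what can be done with the weights. The range of the outer-product matrix is the span of the memories. The matrix therefore determines the projection rule of Personnaz *et al.* (1985) and Kanter and Sompolinsky (1987), whose capacity is linear in $n$. Nonmonotone neurons (Morita, 1993) and unlearning (Fachechi *et al.*, 2019) also extract more from the same weights.

### 2.2. *Higher Degrees*

For zero-diagonal networks, Venkatesh and Baldi proved the lower capacity $n^d/(2(2d+1)d!\log n)$ and the weak lower capacity $n^d/(2(d+1)!\log n)$. Both acquire a factor $(1-2\rho)^{2d}$ for attraction in one step. Burshtein (1998) obtained better constants and removed this factor by allowing several steps. Newman (1988) obtained order $n^d$ when errors are tolerated. The model has since been studied as dense associative memory (Krotov and Hopfield, 2016; Demircigil *et al.*, 2017; Bao *et al.*, 2022), and Mimura *et al.* (2025) analyze its dynamics by generating functionals. Each of these works concerns a specified dynamics or energy function.

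Bounds for whole classes of algorithms are known in tensor decomposition, where there is no probe. In the framework of Schramm and Wein (2022), Wein (2023) proved that polynomials of degree $n^c$ cannot estimate a distinguished component when $m\ge n^{p/2+\varepsilon}$. A probe changes the problem: a linear estimator already succeeds far beyond that load, and what must be determined is the residual error.

A central limit theorem for $W$ cannot settle this. At our loads, a polynomial of degree four distinguishes $W$ from a Gaussian vector (Wein, 2023; see also Kunisky *et al.*, 2024). We know of no earlier upper capacity for higher-order outer-product weights that allows arbitrary adaptive dynamics.

## 3. UPPER CAPACITIES FOR ADAPTIVE RETRIEVAL

### 3.1. *The Main Result*

**THEOREM 3.1.** *Fix $d\ge2$, $0<\rho<\frac12$, $0<\delta\le1$, and $\varepsilon,\gamma>0$. Consider any sequence of retrieval procedures with*

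$$k\le n^{d+1-\delta},\qquad \sigma^2\ge n^{d-\delta/8}.$$

1. *If $m\ge(1+\varepsilon)n^d/(2(d+1)!\log n)$, the probability that all the memories are retrieved tends to zero.*
2. *If $m\ge(1+\varepsilon)n^d/(2\,d!\log n)$, the probability that $u^1$ is retrieved tends to zero.*
3. *If $m\ge\gamma n^d/d!$, the expected fraction of wrong components in the output on $x^1$ is at least $2\rho\,\Phi(-\gamma^{-1/2})-o(1)$.*

Together with Proposition 6.1, this determines both capacities.

**COROLLARY 3.2.** *Fix $d,\rho,\delta$ as above. If $k=\lfloor n^{d+1-\delta}\rfloor$ and $n^{d-\delta/8}\le\sigma^2=o(n^d/\log n)$, then*

$$C_n=\frac{n^d}{2(d+1)!\log n},\qquad C_n^w=\frac{n^d}{2\,d!\log n}.$$

*Remarks.* Each weight has variance $m$, so at these loads the noise in the corollary is a vanishing fraction of the interference. It does not enter the capacities. Within this model, the zero-diagonal static constants of Venkatesh and Baldi can be improved by the factors $(2d+1)/(d+1)$ and $d+1$, and by no more. By part 3, a procedure that errs in only $o(n)$ components on average must have $m=o(n^d)$.

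### 3.2. *Outline of the Proof*

Erasing one component of one memory translates $W$ by a vector $\Delta$ of squared length $N$. The mean of $W$ can be moved by the same amount in another way, by slightly reweighting the law of every other memory. The main step is to show that a procedure cannot tell these two operations apart (Lemma 5.2).

The reweighting has relative entropy about $N/2m$. If $Q$ components are to be retrieved and $N/2m<\log Q$, the average of the corresponding $Q$ reweighted laws is close to the original law (Lemma 5.3). The procedure therefore performs as if a few randomly chosen components had never been stored, and it must guess them from the probe.

To prove the main step we exchange the other memories one at a time. Lemma A.4 bounds the effect of each exchange, on any adaptive procedure, by finitely many moments. These moments are governed by the ratio $n^{(d+1)/2}/\sigma^2$. For $\sigma^2$ slightly below $n^d$, this ratio is small exactly when $d\ge2$.

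## 4. FIRST-ORDER INTERACTIONS

The following form of the projection rule shows that part 3 of the theorem is false for $d=1$. The idea is the classical one recalled in Section 2.1.

**PROPOSITION 4.1.** *There is a constant $c>0$ with the following property. If $d=1$, $\rho\le c$, $m\le cn$, and $\sigma^2=o(n)$, then a procedure with $O(n\log^2n)$ readings has expected error fraction $o(1)$.*

*Proof.* Let $U$ have the memories as columns, and let $P$ be the orthogonal projection on its range. Take $c$ small. By Lemma A.2 and a union bound over supports, with probability $1-o(1)$ the spectrum of $U^TU/n$ lies in $[\frac12,\frac32]$, and

$$|Pz|^2\le 2|U^Tz|^2/n\le|z|^2/16$$

for all $z$ with at most $cn$ nonzero entries.

Arrange the stored pair weights in a symmetric matrix with diagonal $m$, and divide by $n$. With probability $1-o(1)$ the result is within $o(1)$ of $UU^T/n$ in operator norm. Apply to it a polynomial of degree at most $\log n$ that is uniformly $o(1)$ on $[-\frac18,\frac18]$ and $1+o(1)$ on $[\frac38,2]$. Because of the spectral gap, the resulting matrix $R$ is within $o(1)$ of $P$. A multiplication by $R$ costs $O(n\log n)$ readings.

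Suppose $x$ has error fraction $e\le c$, and let $e'$ be that of $\operatorname{sgn}(Rx)$. Since $Pu^1=u^1$,

$$\sqrt{e'}\le|Rx-u^1|/\sqrt n\le\tfrac12\sqrt e+o(1).$$

Iterate $\lceil\log n\rceil$ times. ∎

## 5. HIGHER-ORDER INTERACTIONS

In this section $d\ge2$, and

$$\sigma^2=n^{d-\delta/8},\qquad \eta=n^{p/2}/\sigma^2\le n^{-3/8}. \tag{2}$$

A *test* is a deterministic procedure that makes $O(n^{p-\delta})$ readings of a vector $w+\sigma G$ and then accepts or rejects. We denote its acceptance probability by $F(w)$.

Let $v^1,\dots,v^{m'}$ be independent and uniform in $\mathbb B^n$, where $cn^d/\log n\le m'\le Cn^d$. Put $Z=\sum_\nu\phi(v^\nu)$.

**DEFINITION 5.1.** A *star* is a vector in $\mathbb R^{\mathcal S}$ whose entries are $\pm1$ on the sets containing some fixed index and zero elsewhere. A family of stars $(\Delta_a)$ is *separated* if $|\langle\Delta_a,\Delta_b\rangle|\le n^{d-3/4}$ whenever $a\ne b$.

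For a star $\Delta_a$ let $\ell_a(v)=\langle\Delta_a,\phi(v)\rangle/m'$, so that $\|\ell_a\|_2=\sqrt N/m'$. Replace $\ell_a$ by zero where its absolute value exceeds $n^{1/10}\|\ell_a\|_2$, and then subtract the mean. Call the result $h_a$. By Lemma A.1, $\|h_a-\ell_a\|_2$ is negligible. For a separated family it follows that

$$\mathbf Eh_a=0,\quad \|h_a\|_4=O(\sqrt N/m'),\quad m'\|h_a\|_\infty^3=o(1),\quad m'\,\mathbf Eh_ah_b=o(1)\ \ (a\ne b). \tag{3}$$

For large $n$, the product

$$L_a=\prod_{\nu=1}^{m'}\bigl(1+h_a(v^\nu)\bigr)$$

is thus a probability density. For a set $J$ of indices, write $L_J=\prod_{a\in J}L_a$ and $\Delta_J=\sum_{a\in J}\Delta_a$.

**LEMMA 5.2.** *Fix $j$. Uniformly over tests, vectors $w$, and separated families indexed by a set $J$ of size $j$,*

$$\mathbf E[L_JF(w+Z)]=\mathbf EF(w+\Delta_J+Z)+o(1).$$

*Proof.* Let $g_0=\prod_{a\in J}(1+h_a)$. By (3), $\mathbf Eg_0=1+o(1/m')$. Put $g=g_0/\mathbf Eg_0$ and $\zeta=\Delta_J/m'$. For large $n$ we have $0<g\le2$ and $|\zeta|\le1$. Expanding the product and using (3) gives

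$$g=1+\langle\zeta,\phi\rangle+f,\qquad \mathbf Ef=0,\qquad \|f\|_2=O(N/m'^2)=O(\log n/m').$$

We claim that, uniformly in $w$,

$$\mathbf EF(w+\zeta+\phi(v))-\mathbf E[g(v)F(w+\phi(v))]=O(n^{-1/8}/m'). \tag{4}$$

Apply Lemma A.4 with $\chi=1$ when $\iota=1$ and $\chi=-g(v)$ when $\iota=0$. Choose the constant $R$ there so that $\eta^{R+1}\le n^{-2d-1}$. It then suffices to show that $|T_r|/\sigma^r=O(n^{-1/8}/m')$ for $0\le r\le R$, where

$$T_r=\bigl(\mathbf E(\phi+\zeta)^{\otimes r}-\mathbf E\phi^{\otimes r}\bigr)-\mathbf E[\langle\zeta,\phi\rangle\phi^{\otimes r}]-\mathbf E[f\phi^{\otimes r}].$$

Clearly $T_0=0$. For $r\ge1$, Lemma A.3 bounds the norm of the last term by $O(\|f\|_2n^{pr/4})$. After division by $\sigma^r$ this is $O(\eta^{1/2}\log n/m')$, which is small enough.

The first two terms cancel when $r=1$. For $r\ge2$, each has norm $O(n^{p(r-1)/4}\sqrt N/m')$. For the first term, expand the tensor power and use $|\mathbf E\phi^{\otimes l}|=O(n^{pl/4})$. For the second, use Lemma A.3 together with $\sum_S\omega_S\zeta_S^2=O(N/m'^2)$, which follows from (1). Division by $\sigma^r$ gives

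$$O\Bigl(\frac{\sqrt N}{m'\sigma}\,\eta^{(r-1)/2}\Bigr)=O\bigl(n^{1/16-3/16}/m'\bigr).$$

This proves (4).

Now start with $m'$ independent vectors of density $g$. Replace them one at a time by uniform vectors, adding $\zeta$ to the argument of $F$ at each replacement. Conditioning on the other vectors and using (4), we find that the total change in expectation is $O(n^{-1/8})$. The initial expectation is $(\mathbf Eg_0)^{-m'}\mathbf E[L_JF(w+Z)]$, and the final one is $\mathbf EF(w+\Delta_J+Z)$. ∎

**LEMMA 5.3.** *Fix $j$ and $\xi>0$. Consider a separated family of $Q\ge n$ stars with $N/(2m')\le(1-2\xi)\log Q$. Let $J$ be a uniformly chosen $j$-subset of its indices. Then, uniformly over such families and over $[0,1]$-valued functions $f$ of $v^1,\dots,v^{m'}$,*

$$\mathbf Ef\le\mathbf E_J\mathbf E[L_Jf]+o(1).$$

*Proof.* Under the density $L_a$, the variable $\log L_a$ is a sum of $m'$ independent terms. Its mean is

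$$m'\,\mathbf E[(1+h_a)\log(1+h_a)]=(1+o(1))\frac{N}{2m'},$$

and its variance is $O(N/m')=O(\log n)$. Let $\tilde L_a=L_a\mathbf 1\{L_a\le Q^{1-\xi}\}$. Chebyshev's inequality gives $\mathbf E\tilde L_a=1-o(1)$. Moreover,

$$\mathbf E\tilde L_a^2\le Q^{1-\xi},\qquad \mathbf E\tilde L_a\tilde L_b\le(1+\mathbf Eh_ah_b)^{m'}=1+o(1)\quad(a\ne b).$$

Hence $\bar L=Q^{-1}\sum_a\tilde L_a$ tends to one in $L^2$. Summing over distinct indices one after another yields

$$\mathbf E_JL_J\ge(\bar L-jQ^{-\xi})_+^{\,j}.$$

Thus $\mathbf E(1-\mathbf E_JL_J)_+\to0$. The lemma follows from $f\le f\,\mathbf E_JL_J+(1-\mathbf E_JL_J)_+$. ∎

*Proof of Theorem 3.1, parts 1 and 2.* A procedure can use its seed to simulate further memories and further noise. We may therefore assume (2), and take $m$ to be the least integer allowed. By fixing the seed we may also assume that the procedure is deterministic.

Put $M=\lfloor m/\log n\rfloor$ in part 1 and $M=1$ in part 2. We bound the probability of retrieving $u^1,\dots,u^M$. The remaining $m'=m-M$ memories serve as the $v^\nu$. Thus $W=s+Z$, where $s=\sum_{\alpha\le M}\phi(u^\alpha)$.

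For $a=(\alpha,i)\in[M]\times[n]$, let $\Delta_a$ be the star with entries $-u_S^\alpha$ on the sets $S\ni i$. There are $Q=nM$ of these, and in both parts

$$\frac N{2m'}\sim\frac{\log Q}{1+\varepsilon}.$$

Two stars with different indices $i$ have inner product $O(n^{d-1})$. For the same $i$ and different memories, the inner product is a polynomial of bounded degree with $L^2$ norm $\sqrt N=O(n^{d-1})$. By Lemma A.1, the family is separated with probability $1-o(1)$.

Condition on the first $M$ memories and their probes, and suppose the family is separated. Fix $j$. For a $j$-set $J$, define a test which runs the procedure on the probes occurring in $J$. It accepts if, for every $(\alpha,i)\in J$, the output on $x^\alpha$ has $i$th component $u_i^\alpha$. This test makes at most $jk$ readings. Let $F_J$ be its acceptance probability. By Lemmas 5.3 and 5.2, the conditional probability of retrieving all $M$ memories is at most

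$$\mathbf E_J\mathbf E[L_JF_J(s+Z)]+o(1)=\mathbf E_J\mathbf EF_J(s+\Delta_J+Z)+o(1). \tag{5}$$

Define $s_J$ like $s$, but with the memory components indexed by $J$ set to zero. The vector $s+\Delta_J-s_J$ has bounded entries. It is supported on sets containing at least two of the positions occurring in $J$, so its squared length is $O(n^{d-1})=o(\sigma^2)$. Translating $\sigma G$ by such a vector changes its law by $o(1)$ in total variation. We may therefore replace $s+\Delta_J$ by $s_J$ in (5).

Now remove the conditioning. Since the memories are uniform, the probes are independent of the error patterns. The vector $s_J$ is determined by the probes and the errors outside $J$. To be accepted, the procedure must therefore guess the errors on $J$ from the errors outside $J$ and independent data.

The error patterns are uniform on a product of balls, and deleting errors keeps a pattern in its ball. So the absence of errors on $J$ is always a most likely alternative. The probability of a correct guess is consequently at most

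$$\mathbf P\{\text{no errors on }J\}=(1-\rho)^j+o(1).$$

Here we used that each pattern is exchangeable and has $(\rho+o(1))n$ errors with probability tending to one. Since $j$ is arbitrary, parts 1 and 2 follow. ∎

*Proof of Theorem 3.1, part 3.* Make the same reductions, with $m'=m-1$, so that $N/m'\to1/\gamma$. Fix $i$. Condition on $x^1$ and on all components of $u^1$ except the $i$th.

Let $\mathcal A_i$ be the event that the probe has fewer than $\lfloor\rho n\rfloor$ errors outside $i$. On $\mathcal A_i$ the component $u_i^1$ is conditionally uniform, and off $\mathcal A_i$ it equals $x_i^1$. Hence

$$\mathbf P\{\mathcal A_i\}=2\,\mathbf P\{x_i^1\ne u_i^1\}\to2\rho. \tag{6}$$

Write $\phi(u^1)=s_i+u_i^1\Delta$, where $s_i$ and the star $\Delta$ are fixed by the conditioning. Let $F$ be the probability that the $i$th output component is $+1$. The stars $\pm\Delta$ have densities $L_\pm=\prod_\nu(1\pm h(v^\nu))$. By Lemma 5.2, the conditional error probability on $\mathcal A_i$ is

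$$\tfrac12\mathbf E\bigl[L_+(1-F(s_i+Z))+L_-F(s_i+Z)\bigr]+o(1)\ge\tfrac12\mathbf E\min(L_+,L_-)+o(1).$$

By (3),

$$\log L_\pm=\pm\sum_\nu h(v^\nu)-\tfrac12\sum_\nu h(v^\nu)^2+o(1).$$

The first sum converges in law to a centered normal variable of variance $1/\gamma$, and the second converges in probability to $1/\gamma$. Fatou's lemma and a Gaussian integration give $\liminf\mathbf E\min(L_+,L_-)\ge2\Phi(-\gamma^{-1/2})$. This holds along every sequence of stars, and hence uniformly. Combine it with (6) and average over $i$. ∎

## 6. ATTAINING THE CAPACITIES

Two rounds of zero-diagonal thresholding meet the bounds. The use of two rounds is suggested in Section 7 of Venkatesh and Baldi (1991), and Burshtein (1998) analyzed repeated thresholding with exact weights. We give a short argument that accommodates the noise, splitting the neurons into blocks to obtain independence.

**PROPOSITION 6.1.** *Fix $d\ge2$, $0<\rho<\frac12$, $\beta\ge0$, and $0<\varepsilon<1$. Suppose that $\sigma^2=o(n^d/\log n)$ and*

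$$m\le\frac{(1-\varepsilon)n^d}{2(1+\beta)\,d!\log n}.$$

*Then a procedure with $O(n)$ readings retrieves $u^1$ with probability $1-o(n^{-\beta})$.*

*Proof.* By adding simulated memories, assume that $m$ is the largest integer allowed.

For $U\subset[n]$ of size proportional to $n$, put $N_U=\binom{|U|}d$ and $\varphi(y)=(y_T)_{T\subset U,\,|T|=d}$. The *data of $U$* consist of the memory components in $U$, the error pattern of the probe, and the variables $G_S$ with $S\subset U$. Given $y\in\mathbb B^U$ determined by these data, estimate $u_i^1$, for $i\notin U$, by

$$\operatorname{sgn}\sum_{T\subset U,\,|T|=d}(W+\sigma G)_{T\cup\{i\}}\,y_T. \tag{7}$$

Given the data of $U$, the errors for different $i$ are independent. If $\langle\varphi(u^1),\varphi(y)\rangle>0$, the sub-Gaussian tail bound shows that each has probability at most

$$\exp\Bigl(-\frac{\langle\varphi(u^1),\varphi(y)\rangle^2}{2(|\Lambda\varphi(y)|^2+\sigma^2N_U)}\Bigr), \tag{8}$$

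where $\Lambda$ has rows $\varphi(u^2),\dots,\varphi(u^m)$.

The following facts hold outside an event of negligible probability.

(i) For $y=x^1$ and $y=u^1$, we have $|\Lambda\varphi(y)|^2=(1+o(1))mN_U$. Indeed, after division by $N_U$ this is a sum of independent terms of mean one, with bounded moments of each order by Lemma A.1.

(ii) The squared operator norm of $\Lambda$ is at most $N\log^2n$, by Lemma A.2.

(iii) We have $\langle\varphi(u^1),\varphi(x^1)\rangle=((1-2\rho)^d+o(1))N_U$, because the probe has error fraction $\rho+o(1)$ on $U$.

Divide $[n]$ into a large fixed number of nearly equal blocks, and fix a block $I$. For each other block $I'$, estimate the components in $I'$ by (7), with $U=[n]\setminus(I\cup I')$ and $y=x^1$. By (i) and (iii), the bound (8) is at most $n^{-2c}$ for some $0<c<\frac12$. Chernoff's inequality shows that, apart from an event of negligible probability, the resulting estimate $y$ on $[n]\setminus I$ has $O(n^{1-c})$ errors.

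This $y$ is determined by the data of $U=[n]\setminus I$. Use it in (7) to estimate the components in $I$. Since $|\varphi(y)-\varphi(u^1)|^2=O(n^{d-c})$, facts (i) and (ii) give $|\Lambda\varphi(y)|^2=(1+o(1))mN_U$. Hence (8) equals $\exp(-(1+o(1))N_U/2m)$. With enough blocks this is $o(n^{-1-\beta})$. Repeat for each $I$ and take a union bound. ∎

The cases $\beta=d$ and $\beta=0$ complete the proof of Corollary 3.2.

## 7. EXACT WEIGHTS AND POLYNOMIAL ESTIMATORS

We now remove the noise and allow access to every weight, but require the estimator to be a polynomial in the weights. As in Wein (2023), we use orthogonality in the hidden memories, because the weights themselves are dependent. The conclusion here is a comparison that preserves the bias exactly and does not increase the variance. It therefore remains useful when the error is very small.

**THEOREM 7.1.** *Fix $d\ge2$ and $0<\tau<1$. There is a constant $C$ such that the following holds whenever $n\ge p$, $D\ge1$, and*

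$$m\ge C\,n^{p/2}D^{\max(1,\,p/2-1)}. \tag{9}$$

*Let $Z=\sum_{\nu=1}^m\phi(v^\nu)$, with the $v^\nu$ independent and uniform. Let $\Gamma$ have independent centered Gaussian coordinates of variances $(1-\tau)m/\omega_S$. For every polynomial $f$ of degree at most $D$ on $\mathbb R^{\mathcal S}$, there is a polynomial $\tilde f$ of degree at most $D$ such that, for all $s\in\mathbb R^{\mathcal S}$,*

$$\mathbf E\tilde f(s+\Gamma)=\mathbf Ef(s+Z),\qquad \operatorname{Var}\tilde f(s+\Gamma)\le\operatorname{Var}f(s+Z).$$

*Remarks.* On the weights of order $p$, the Gaussian variance is $(1-\tau)m$. Linear functions show that it cannot be taken larger than $m$. For $p\ge4$, the expression $n^{p/2}D^{p/2-1}$ in (9) also gives the range of the $n^{\tilde O(D)}$-time algorithm in "Tensor decomposition beyond the spectral threshold" (2026).

*Proof.* Put $\mu(s)=\mathbf Ef(s+Z)$ and $\tilde f(y)=\mathbf E\mu(y+\sqrt{-1}\,\Gamma)$. This is a real polynomial, and $\mathbf E\tilde f(s+\Gamma)=\mu(s)$. For a tensor $T$ of order $r$, define

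$$|T|_*^2=\sum_{S_1,\dots,S_r}\frac{T_{S_1\cdots S_r}^2}{\omega_{S_1}\cdots\omega_{S_r}}\le|T|^2 .$$

Fix $s$. The Hermite expansion gives

$$\operatorname{Var}\tilde f(s+\Gamma)=\sum_{r=1}^D\frac{((1-\tau)m)^r}{r!}\,|\nabla^r\mu(s)|_*^2. \tag{10}$$

We must bound these derivatives in terms of $V=\operatorname{Var}f(s+Z)$.

Let $\mathcal M(\theta)=\mathbf Ee^{\langle\theta,\phi\rangle}$ and $\Psi=\nabla\mathcal M/\mathcal M$, regarded as formal power series. Substituting the vector $\partial$ of partial derivatives for $\theta$ gives commuting operators on polynomials. In particular, $\mu=\mathcal M(\partial)^mf$. Define

$$T_{r,t}=\bigl(\Psi(\partial)^{\otimes r}\otimes\partial^{\otimes t}\bigr)\mu(s).$$

These tensors vanish when $r+t>D$, because $\Psi(0)=0$. At the two extremes,

$$T_{0,r}=\nabla^r\mu(s),\qquad T_{r,0}=\mathbf E\bigl[f(s+Z)\,\phi(v^1)\otimes\cdots\otimes\phi(v^r)\bigr].$$

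The products $v^{\nu_1}_{S_1}\cdots v^{\nu_r}_{S_r}$ with $\nu_1<\dots<\nu_r$ are orthonormal and centered. Put $m_0=m-D$, which is at least $m/2$ when $C$ is large. Bessel's inequality and $\binom mr\ge m_0^r/r!$ give

$$\sum_{r=1}^D\frac{m_0^r}{r!}\,|T_{r,0}|_*^2\le V. \tag{11}$$

Write $B_r=(Vr!/m_0^r)^{1/2}$ and $z=(D/m_0)^{1/2}$. Then $|T_{r,0}|_*\le B_r$ for $1\le r\le D$, and $B_{r+1}\le zB_r$ for $r<D$.

We pass from $T_{r,0}$ to $T_{0,r}$ one factor at a time. Expand

$$\mathcal M(\theta)=1+\sum_{l\ge2}A_l\theta^{\otimes l},\qquad \nabla\mathcal M(\theta)=\theta+\sum_{l\ge2}A_l'\theta^{\otimes l}.$$

Here $A_lT$ is $1/l!$ times the sum of the entries $T_{S_1\cdots S_l}$ with $S_1\triangle\cdots\triangle S_l=\emptyset$. The coordinate $(A_l'T)_S$ is the corresponding sum with symmetric difference $S$. In the notation of Lemma A.3, Cauchy–Schwarz bounds the operator norms for $|\cdot|_*$ by

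$$\|A_l\|^2\le\frac{\Sigma_l(\emptyset)}{l!^2},\qquad \|A_l'\|^2\le\max_{S\in\mathcal S}\frac{\Sigma_l(S)}{\omega_S\,l!^2}.$$

Let $\kappa=n^{p/2}D^{\max(1,p/2-1)}/m$. Lemma A.3 and $l!\ge(l/e)^l$ yield, for $2\le l\le D$,

$$\|A_l\|^2z^{2l}\le(C_1\kappa)^l,\qquad \|A_l'\|^2z^{2(l-1)}\le(C_1\kappa)^{l-1},$$

with $C_1$ depending only on $d$. Given $0<\xi\le1$, a large constant in (9) therefore ensures that

$$\sum_{l=2}^D2^l\bigl(\|A_l\|z^l+\|A_l'\|z^{l-1}\bigr)\le\xi. \tag{12}$$

For $t\ge1$, apply the identity $\nabla\mathcal M=\Psi\mathcal M$ in the $(r+1)$st factor. It gives

$$|T_{r,t}-T_{r+1,t-1}|_*\le\sum_{l=2}^D\bigl(\|A_l\|\,|T_{r+1,t-1+l}|_*+\|A_l'\|\,|T_{r,t-1+l}|_*\bigr). \tag{13}$$

We claim that $|T_{r,t}|_*\le(1+\xi)^tB_{r+t}$ for $1\le r+t\le D$. Use downward induction on $r+t$ and, for each total, upward induction on $t$. The case $t=0$ follows from (11). Every tensor on the right of (13) has order greater than $r+t$, so it vanishes or satisfies the claim. By (12), the right side is at most $\xi(1+\xi)^{t-1}B_{r+t}$. This proves the inductive step.

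Summing the same bounds gives

$$|T_{0,r}-T_{r,0}|_*\le\bigl((1+\xi)^r-1\bigr)B_r .$$

Put $\lambda^2=1-\tau/2$. For large $C$ we have $(1-\tau)m\le\lambda^2m_0$. By (10), (11), and Minkowski's inequality,

$$\sqrt{\operatorname{Var}\tilde f(s+\Gamma)}\le\sqrt V\,\Bigl[\lambda+\Bigl(\sum_{r\ge1}\lambda^{2r}\bigl((1+\xi)^r-1\bigr)^2\Bigr)^{1/2}\Bigr].$$

The bracket tends to $\lambda<1$ as $\xi\to0$. Choose $\xi$ small, and then $C$ large. ∎

**COROLLARY 7.2.** *Fix $d\ge2$ and $0<\rho<\frac12$. Suppose $D\ge1$ and $n^{p/2}D^{\max(1,p/2-1)}=o(m)$. Let each $f_i(W,x^1)$ be a polynomial of degree at most $D$ in $W$, with arbitrary dependence on the probe. Then*

$$\sum_{i=1}^n\mathbf E\bigl(f_i(W,x^1)-u_i^1\bigr)^2\ge(2\rho-o(1))\,n\,\Phi\Bigl(-(1+o(1))\sqrt{N/m}\Bigr).$$

*Proof.* For each value of the probe, apply Theorem 7.1 to the other $m-1$ memories, with $\tau\to0$ slowly. Replacing $f_i(W,x^1)$ by $\tilde f_i(\phi(u^1)+\Gamma,x^1)$ does not increase the mean square error.

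Condition as in the proof of Theorem 3.1, part 3. On $\mathcal A_i$, the observation has one of two equally likely Gaussian laws. In standardized coordinates, half the distance between their means has square

$$\sum_{S\ni i}\frac{\omega_S}{(1-\tau)(m-1)}\sim\frac Nm$$

by (1). The sign of any estimator is therefore wrong with probability at least $\Phi(-(1+o(1))\sqrt{N/m})$. A wrong sign costs at least one in squared error. Now use (6). ∎

*Remarks.* Suppose $m\ge(1+\varepsilon)n^d/(2\,d!\log n)$. The corollary then applies to degrees $o(n/\log n)$ if $d\ge3$, and $o(\sqrt n/\log n)$ if $d=2$. It gives a total squared error of at least $n^{\varepsilon/(1+\varepsilon)-o(1)}$. This is a statement about mean square error. It does not bound the errors that remain after the values of the polynomials are rounded.

## 8. CONCLUSIONS

For $d=1$, the interference between outer-product memories can be removed by reading the weights polylogarithmically many times per neuron. For $d\ge2$ and slightly noisy weights, $n^{d-\delta}$ readings per neuron give the same capacity as a bounded number. With exact weights, low-degree polynomials face the corresponding Gaussian limit in mean square.

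Three questions remain. Can the noise be dropped when the readings are limited to the weighted sums at binary states? Does Corollary 7.2 extend to the signs of polynomials? For $d=2$, can the degree be raised from about $\sqrt n$ to about $n$? We make no claim about procedures that read all the weights and also compute without limit.

## APPENDIX A: MOMENTS AND ADAPTIVE READINGS

Lemmas A.1 and A.2 are quoted from the literature. Lemma A.3 counts multiplicative relations among the coordinates of $\phi$. Lemma A.4 is the estimate for adaptive procedures.

**LEMMA A.1** (O'Donnell, 2014, Chapter 9). *If $f$ has degree at most $p$ in independent uniform signs, then $\|f\|_q\le(q-1)^{p/2}\|f\|_2$ for $q\ge2$. Also $\mathbf P\{|f|>t\|f\|_2\}\le C\exp(-ct^{2/p})$ for $t>0$, with constants depending only on $p$.*

**LEMMA A.2** (Vershynin, 2018, Chapter 4; Tropp, 2012).

(a) *For an $a\times b$ matrix of independent uniform signs or standard normal variables, each of the following holds with probability at least $1-2e^{-t^2}$: the operator norm is at most $C(\sqrt a+\sqrt b+t)$; if $a\ge b$, all singular values lie within $C(\sqrt b+t)$ of $\sqrt a$.*

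(b) *Let $y_1,\dots,y_m\in\mathbb R^a$ be independent, with $\mathbf Ey_\nu y_\nu^T=I$ and $|y_\nu|^2\le N$. For $t\ge em$, the operator norm of $\sum_\nu y_\nu y_\nu^T$ exceeds $t$ with probability at most $a(em/t)^{t/N}$.*

**LEMMA A.3.** *For $l\ge1$ and $S\subset[n]$, let $\Sigma_l(S)$ be the sum of $\omega_{S_1}\cdots\omega_{S_l}$ over all $S_1,\dots,S_l\in\mathcal S$ with $S_1\triangle\cdots\triangle S_l=S$. Then, with $C$ depending only on $p$,*

$$\Sigma_l(S)\le(Cln)^{pl/2}\quad(S\subset[n]),\qquad \Sigma_l(S)\le(Cl)^{pl/2}n^{p(l-1)/2}\omega_S\quad(S\in\mathcal S).$$

*Moreover, every function $f(v)=\sum_{S\subset[n]}\hat f(S)v_S$ satisfies*

$$|\mathbf E[f\phi^{\otimes l}]|^2\le\sum_S\hat f(S)^2\,\Sigma_l(S).$$

*Proof.* Let $K(v)=\sum_{S\in\mathcal S}\omega_Sv_S$, so that $\|K\|_2^2\le2n^p$. The number $\Sigma_l(S)$ is the coefficient of $v_S$ in $K^l$, and it depends only on $|S|$. By Parseval's identity and Lemma A.1,

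$$\binom n{|S|}\Sigma_l(S)^2\le\mathbf EK^{2l}\le(2l)^{pl}(2n^p)^l .$$

This gives the first bound. The second follows from $\binom n{|S|}\ge(n/p)^{|S|}$ for $S\in\mathcal S$. Finally, the entry of $\mathbf E[f\phi^{\otimes l}]$ at $(S_1,\dots,S_l)$ is $\hat f(S_1\triangle\cdots\triangle S_l)$, and each $\omega_{S_i}\ge1$. ∎

**LEMMA A.4.** *Let $d\ge2$ and $0<\delta\le1$, and assume (2). Let $F$ be the acceptance probability of a test with $k=O(n^{p-\delta})$ readings. Put $b=\phi(v)+\iota\zeta$, where $v\in\mathbb B^n$ and $\iota\in\{0,1\}$ are independent and uniform, and $\zeta$ is a fixed vector with $|\zeta|\le1$. Let $\chi=\chi(v,\iota)$ satisfy $|\chi|\le2$. For each fixed $R$, uniformly in the test and in $w,\zeta,\chi$,*

$$\bigl(\mathbf E[\chi F(w+b)]\bigr)^2\le\sum_{r=0}^R\frac{|\mathbf E[\chi\,b^{\otimes r}]|^2}{r!\,\sigma^{2r}}+O(\eta^{R+1}).$$

*Remark.* Truncated likelihood ratios were applied to adaptive matrix queries by Simchowitz *et al.* (2018). The relation between second moments over pairs of small overlap and polynomial truncation is due to Bandeira *et al.* (2022). To combine these ideas, we insert a truncated exponential in the directions that were *not* read. This cancels the dependence of the second moment on the adaptive choices, apart from the truncation event.

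*Proof.* Put $H=n^{1-\delta/3}$. Primes denote independent copies, and $X=\langle b,b'\rangle/\sigma^2$. The inner product $\langle b,b'\rangle$ differs from $\langle\phi(v),\phi(v')\rangle$ by at most $3n^{p/2}$. The latter is a polynomial of degree $p$ in the signs $v_iv_i'$, with $L^2$ norm at most $n^{p/2}$. Lemma A.1 gives

$$\mathbf E|X|^r=O(\eta^r),\qquad \mathbf P\{|X|>y\}\le C\exp\bigl(-c(y/\eta)^{2/p}\bigr)$$

for each fixed $r$. Since $\eta H^{p/2-1}=n^{\delta/8-\delta(p-2)/6}\le n^{-\delta/24}$, we obtain

$$\mathbf P\{|X|>y\}\le C\exp\bigl(-cy\,n^{\delta/(12p)}\bigr),\qquad 0<y\le H. \tag{14}$$

*Step 1: A second moment bound.* By Gram–Schmidt, assume that the directions $a_1,\dots,a_k$ are orthonormal along every run. Let $\Pi_t$ be the projection on the span of the first $t$ of them. Let $\mathbf P_y$ be the law of the run on $w+y+\sigma G$. We write $\mathbf E_0$ for expectation under $\mathbf P_0$, and reserve $\mathbf E$ for averages over $(v,\iota)$ and its copy.

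Under $\mathbf P_0$, the variables $\xi_t=\langle a_t,G\rangle$ are independent standard normal variables. The likelihood ratio of $\mathbf P_y$ on the first $t$ readings is

$$L_t(y)=\exp\Bigl(\sigma^{-1}\sum_{s\le t}\langle a_s,y\rangle\xi_s-\tfrac12\mathcal E_t(y)\Bigr),\qquad \mathcal E_t(y)=|\Pi_ty|^2/\sigma^2 .$$

Put

$$\tilde L_t(y)=L_t(y)\mathbf 1\{\mathcal E_t(y)\le H\},\qquad X^\perp=\langle(I-\Pi_t)b,b'\rangle/\sigma^2 .$$

We have $L_t(b)L_t(b')=L_t(b+b')e^{X-X^\perp}$. Hence, for fixed $b,b'$,

$$\mathbf E_0\bigl[\tilde L_t(b)\tilde L_t(b')e^{X^\perp}\bigr]=e^X\pi_t,\qquad \pi_t=\mathbf P_{b+b'}\{\mathcal E_t(b)\le H,\ \mathcal E_t(b')\le H\}. \tag{15}$$

Whenever both indicators are one, $|X-X^\perp|\le H$. In particular, $\mathbf E_0[\tilde L_t(b)\tilde L_t(b')]\le e^H$.

Let $\psi(y)=\sum_{r\le\lceil20H\rceil}y^r/r!$. Taylor's theorem gives $|\psi(y)e^{-y}-1|\le e^{-H}$ for $|y|\le2H$. In all cases, $|\psi(X^\perp)|\le e^{O(H\log n)}$.

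Let $g=g(v,\iota)$ be tensor-valued, with norm bounded by a fixed power of $n$. For a fixed run and each $r$,

$$\mathbf E\bigl[\tilde L_t(b)\tilde L_t(b')\langle g,g'\rangle(X^\perp)^r\bigr]=\sigma^{-2r}\bigl|\mathbf E\bigl[\tilde L_t(b)\,g\otimes((I-\Pi_t)b)^{\otimes r}\bigr]\bigr|^2\ge0 .$$

Consequently,

$$|\mathbf E[\tilde L_t(b)g]|^2\le\mathbf E\bigl[\tilde L_t(b)\tilde L_t(b')\langle g,g'\rangle\psi(X^\perp)\bigr].$$

Apply $\mathbf E_0$ to both sides. Pairs with $|X|>H$ contribute at most $e^{O(H\log n)}\mathbf P\{|X|>H\}$, which is negligible by (14). For the remaining pairs, $|X^\perp|\le2H$ wherever the integrand is nonzero. Thus (15) applies with $\psi$ in place of the exponential, up to a factor $1+O(e^{-H})$. Finally, $\mathbf E[e^{|X|};\,1<|X|\le H]$ is negligible, by summing (14) over unit intervals. We conclude that, uniformly in $w$ and $0\le t\le k$,

$$\mathbf E_0|\mathbf E[\tilde L_t(b)g]|^2\le\mathbf E\bigl[\langle g,g'\rangle e^X\pi_t;\ |X|\le1\bigr]+\text{negligible}. \tag{16}$$

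*Step 2: The truncation is rarely active.* Fix $j$ and take $g=b^{\otimes2j}$. The right side of (16) is $O(n^{pj})$. For $t<k$, the projection $\Pi_{t+1}$ is determined by the first $t$ readings, and its Euclidean norm is at most $\sqrt k$. By Markov's inequality and Cauchy–Schwarz,

$$\begin{aligned}
\mathbf E\,\mathbf P_b\{\mathcal E_t(b)\le H<\mathcal E_{t+1}(b)\}
&\le(H\sigma^2)^{-j}\,\mathbf E_0\bigl\langle\Pi_{t+1}^{\otimes j},\,\mathbf E[\tilde L_t(b)\,b^{\otimes2j}]\bigr\rangle\\
&=O\Bigl(\Bigl(\frac{\sqrt k\,n^{p/2}}{H\sigma^2}\Bigr)^{j}\Bigr)=O(n^{-j\delta/24}).
\end{aligned}$$

Sum over $0\le t<k$. Since $j$ is arbitrary,

$$\vartheta=\sup_w\mathbf E\,\mathbf P_b\{\mathcal E_k(b)>H\}$$

is negligible. Applying this with $w+b'$ in place of $w$, and using symmetry, gives $\mathbf E(1-\pi_k)\le2\vartheta$.

*Step 3: Conclusion.* Let $A$ be the indicator of acceptance, so that $F(w+b)=\mathbf E_0[AL_k(b)]$. Then

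$$|\mathbf E[\chi F(w+b)]|\le\mathbf E_0\bigl|\mathbf E[\tilde L_k(b)\chi]\bigr|+2\vartheta ,$$

and the first term on the right is at most $2$. Square, apply (16) with $g=\chi$, and replace $\pi_k$ by one. This gives

$$\bigl(\mathbf E[\chi F(w+b)]\bigr)^2\le\mathbf E[\chi\chi'e^X;\ |X|\le1]+\text{negligible}.$$

For every real $X$, the function $e^X\mathbf 1\{|X|\le1\}$ differs from $\sum_{r\le R}X^r/r!$ by at most $e|X|^{R+1}$. The lemma follows from $\mathbf E|X|^{R+1}=O(\eta^{R+1})$ and $\mathbf E[\chi\chi'X^r]=\sigma^{-2r}|\mathbf E[\chi b^{\otimes r}]|^2$. ∎
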